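# On the Optimal Value Function of Weakly Coupled Pendulums: Worst-Case Hardness and Polynomial-Time Certification for Random Initial States

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal value function of pendulum swing-up is nonsmooth, because swinging left and swinging right can be equally good. We ask whether it can still be computed, certified and compressed into a neural network when $N$ pendulums interact. We study undiscounted infinite-horizon regulation of $N$ copies of a smooth, stabilizable control-affine system with coercive cost and no control saturation. The copies are weakly coupled, through the cost and the input channels, along a graph of bounded degree.

Our main result is a randomized algorithm that returns valid upper and lower bounds on the *global* optimal value at every initial state in a fixed compact range. Given lookup tables that do not depend on the network, it runs in time $N\varepsilon^{-C}$. If the initial state is random with bounded conditional densities, and the coupling is below a threshold independent of $N$, the expected gap between the bounds is at most $\varepsilon N$. Under the same assumptions, ReLU networks of size polynomial in $N$ and $1/\varepsilon$ approximate the optimal value function and the optimal feedback in the mean.

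The randomness is necessary. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, there are arbitrarily weakly coupled pendulum networks whose optimal value function no polynomial-size circuit approximates uniformly, even to a small constant relative error.

## 1 Introduction

The pendulum is one of the smallest systems on which the global difficulties of nonlinear optimal control appear. Han and Yang (2024) proved that its swing-up value function is not $C^1$ at the hanging position. They computed this function from almost 80,000 trajectories of Pontryagin's minimum principle (PMP), gave certificates of suboptimality, and distilled the result into a neural network.

One would like to compute, certify and compress in the same way when there are many degrees of freedom and no grid can be stored. Nonsmoothness then becomes a combinatorial problem. At the hanging position, $N$ independent pendulums have at least $2^N$ optimal swing-ups, and an arbitrarily weak interaction can decide among them. We show that this makes the task intractable in the worst case, and that it nevertheless has polynomial complexity for weak coupling and random initial states.

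**Problem Setup.** A *network* is a graph on $N$ vertices with degree at most $\Delta$, together with weights $a_{ij}\in[-1,1]$ that vanish off its edges. Write $d(i,j)$ for the graph distance. Subsystem $i$ has state $x_i\in\mathbb R^n$ and an unconstrained control $u_i$. For a coupling strength $\kappa\ge0$, the dynamics and the optimal value are

$$\dot x_i=f(x_i)+B(x_i)\Big(u_i+\kappa\sum_j a_{ij}\phi(x_i,x_j)\Big),\tag{1}$$

$$J^*(x)=\min_{u}\int_0^\infty\sum_i\Big(\ell(x_i)+|u_i|^2+\kappa\sum_j a_{ij}\psi(x_i,x_j)\Big)dt,\qquad x(0)=x.\tag{2}$$

The first $n_0$ coordinates of a subsystem are angles, so its targets form the lattice $\mathcal Z=(2\pi\mathbb Z)^{n_0}\times\{0\}$. Each initial state lies in a fixed compact set $K\subset\mathbb R^n$. Let $J_0$ be the optimal value function of one isolated subsystem.

**Assumption 1 (Subsystem).** *The functions $f,B,\ell,\phi,\psi$ are $C^\infty$ and $\mathcal Z$-periodic in each argument. For some $c,C>0$:*

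1. *$f(0)=0$, $\ell(0)=0$, $\ell(y)\ge c\operatorname{dist}(y,\mathcal Z)^2$, and $(Df(0),B(0))$ is stabilizable;*
2. *$|B|\le C$, $|f|\le C(1+\ell)$, and $|\phi(y,y')|^2+|\psi(y,y')|\le C(\ell(y)+\ell(y'))$;*
3. *$J_0$ is finite on $K$.*

After rescaling the torque, the unsaturated pendulum of Han and Yang is

$$f=(\dot\theta,\ \omega^2\sin\theta-b\dot\theta)^{\mathsf T},\qquad B=(0,b_0)^{\mathsf T},\qquad \ell=2q_1(1-\cos\theta)+q_2\dot\theta^2,\tag{3}$$

with $\omega,b_0,q_1,q_2>0$ and $b\ge0$. It satisfies Assumption 1 with springs $\phi=\sin(\theta'-\theta)$, dampers $\phi=\dot\theta'-\dot\theta$, or the synchronization cost $\psi=1-\cos(\theta-\theta')$. The assumption also allows underactuated subsystems. It requires no convexity and no uniqueness or nondegeneracy of optimal trajectories.

**Assumption 2 (Random Initial State).** *The state $x\in K^N$ is random, and each of its $nN$ scalar coordinates has conditional density at most $\rho$ given the others.*

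An example is an adversarial state perturbed, within $K^N$, by independent uniform noise of width $1/\rho$.

Throughout, $C$ denotes constants that may depend on the data in Assumption 1 and on $K,\Delta,\rho$. They never depend on $N$, the network, or the accuracy.

### 1.1 Related Work

**Pontryagin's Minimum Principle.** Holzhüter (2004), Osinga and Hauser (2006), and Han and Yang (2024) recover the value function of a single pendulum from the stable manifold of the PMP equations. We use this manifold too, but we do not sample it in dimension $nN$.

**Decaying Sensitivity.** Sperl et al. (2025) construct separable neural approximations of value functions whose sensitivity decays with graph distance, and verify this property for classes of linear-quadratic problems. For nonlinear problems, Grüne and Sperl (2026) prove decay around the zero solution. Shin et al. (2022) prove it near local solutions that satisfy second-order conditions. Locality alone does not give a polynomial algorithm: it leaves a nonconvex problem on a ball of radius $O(\log(1/\varepsilon))$, and that ball may contain polynomially many subsystems.

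**Neural Approximation.** Darbon et al. (2023) and Kunisch and Vásquez-Varas (2026) represent kinks as minima of smooth functions. For pendulum networks, the number of competing branches is exponential in $N$.

**Random Decision Networks.** The closest algorithmic work is by Gamarnik et al. (2014). They obtain approximation schemes for networks of finite decisions with random rewards, using a recursion related to that of Weitz (2006); see also Helmuth et al. (2021). We take from this work the idea of fixing one variable and recursing on the others. Assumption 2 comes from smoothed analysis (Spielman and Teng, 2004; Beier and Vöcking, 2006). Our mixing of accuracy levels is in the spirit of multilevel Picard methods (Hutzenthaler et al., 2020).

### 1.2 Contributions

We first reduce (2), for small $\kappa$, to an exact finite-dimensional minimization (Theorem 1). We then solve that minimization with certificates that are always valid and, under Assumption 2, tight on average after polynomial time (Theorem 2). This yields polynomial-size neural approximations in the mean (Theorem 5). To our knowledge, these are the first bounds polynomial in both dimension and inverse accuracy for the global optimum of a general class of nonconvex, deterministic, undiscounted regulator networks. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, Assumption 2 cannot be dropped, and the coupling threshold must shrink as $\rho$ grows (Theorem 3).

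The main difficulty is that the decisions are continuous. A recursion of depth $\log(1/\varepsilon)$ that tries a fine grid at every step takes superpolynomial time. Even bisection at every step is too slow. We therefore design a global one-dimensional search that loses only a constant factor per step, although its subroutine is sometimes slow and sometimes inaccurate (Lemma 4).

**Limitations.** We do not treat control saturation, or dynamic coupling outside the input channels. The constants are large, and we make no claim of practical speed. Theorem 5 bounds the error of the neural feedback under the initial distribution. It does not assert closed-loop stability.

## 2 Certificates and Hardness for the Nonsmooth Value Function

Our first result places all the nonsmoothness of $J^*$ inside one finite-dimensional minimum.

**Theorem 1 (Finite-Dimensional Formula).** *Under Assumption 1, there are $\lambda,C>0$ such that the following holds for all sufficiently small $\kappa$, uniformly over networks. There are a smooth bounded function $U:\mathbb R^{nN}\to\mathbb R$ and control signals $\mathsf u_i(s)$, depending smoothly on $s\in\mathbb R^{nN}$, with these properties.*

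1. *For every $x\in K^N$,*
$$J^*(x)=\lambda\min_s\Phi_x(s),\qquad \Phi_x(s):=\tfrac12|s-x|^2+U(s).\tag{4}$$
*Every optimal control equals $(\mathsf u_i(s))_i$ for a minimizer $s$.*
2. *Writing $\partial_i$ for the derivative in $s_i\in\mathbb R^n$,*
$$|\partial_iU|+\|\mathsf u_i\|_\infty\le C,\qquad |\partial_j\partial_iU|+\|\partial_j\mathsf u_i\|_\infty\le C(C\kappa)^{d(i,j)}.$$
3. *For $0<\delta<1/2$, both $\partial_iU(s)$ and $\mathsf u_i(s)$ can be computed to accuracy $\delta$ in time $\delta^{-C}$. The computation uses a lookup table of size $\delta^{-C}$ that does not depend on the network. Moreover, $U(\sigma^\circ,\dots,\sigma^\circ)=NU^\circ$ for fixed $\sigma^\circ$ and $U^\circ$.*

Appendix A contains the proof. Formulas like (4) are classical for semiconcave functions (Lasry and Lions, 1986), and $s=x-p(0)/\lambda$ is the coordinate of Minty (1962), where $p$ is the costate. What matters here is that $U$ is smooth and easy to evaluate, even where the stable manifold folds over the state space.

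### 2.1 Certificate in Polynomial Time

In the next theorem, real inputs are read to $O(\log(1/\varepsilon))$ bits, and following an edge of the graph takes unit time.

**Theorem 2 (Certified Global Optimum).** *Under Assumption 1, for every $\Delta$ and $\rho$ there are $\kappa_0,C>0$ and a randomized algorithm with the following properties. It takes a network, $\kappa\le\kappa_0$, $x\in K^N$ and $\varepsilon\in(0,1/2)$. It returns numbers $\underline J,\overline J,e_i$ and signals $\hat u_i$.*

1. *For every $x$ and every outcome of the random choices, $\underline J\le J^*(x)\le\overline J$. Every optimal control satisfies $\|u_i^*-\hat u_i\|_\infty\le e_i$ for all $i$.*
2. *The running time is at most $N\varepsilon^{-C}$, given a lookup table of size $\varepsilon^{-C}$ that does not depend on the network or on $x$.*
3. *Under Assumption 2, $\mathbb E[\overline J-\underline J]\le\varepsilon N$ and $\mathbb E e_i\le\varepsilon$ for all $i$.*

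Section 3 describes the algorithm, and Appendix C completes the proof. Replacing $\varepsilon$ by $\varepsilon/N$ gives expected absolute error $\varepsilon$ in time polynomial in $N/\varepsilon$. Subtracting $\underline J$ from the cost of any other controller certifies its suboptimality.

### 2.2 Hardness in the Worst Case

**Theorem 3 (Hardness near the Hanging Position).** *Consider the pendulum (3) with any parameters, with $\phi=0$ and $\psi=1-\cos(\theta-\theta')$. Let $K$ contain a neighborhood of $x_{\mathrm B}=(\pi,0)$. There are an absolute constant $\Delta$, constants $c,\kappa_1>0$, and a family of networks of degree at most $\Delta$ such that, for each fixed $\kappa\in(0,\kappa_1]$, either of the following implies $\mathrm{NP}\subseteq\mathrm{P/poly}$:*

1. *polynomial-size circuits, one for each network, approximate $J^*$ within $c\kappa N$ throughout $K^N$;*
2. *an algorithm has the three properties in Theorem 2 for this $\kappa$ and some $\rho\ge1/(c\kappa)$.*

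Appendix D contains the proof. Each pendulum stores a bit in the direction of its first push. The coupling makes the bits interact, and displacements of order $\kappa$ encode a Boolean formula.

## 3 Numerical Approximation by Recursive Interval Search

### 3.1 Numerical Procedure

In this section, $j$ and $k$ index scalar coordinates, and $d(j,k)$ is the distance between their subsystems. Let $\Gamma_{jk}=C(C\kappa)^{d(j,k)}$ be the bound in Theorem 1. Fix positive integers $R,L$ with $|x_k|\le R$, $|\partial_kU|\le R$ and $1+\partial_k^2U\le L$.

**Pinning.** A *pinning* $P$ fixes some coordinates of $s$. We minimize $\Phi_x$ over the remaining *free* coordinates, which lie in $[-2R,2R]$ at any minimizer.

Let $k$ be free, and let $s(c)$ be a minimizer under the additional constraint $s_k=c$. We can choose it independently of $x_k$. Set

$$g(c)=c+\partial_kU(s(c)).$$

The function $c\mapsto\Phi_x(s(c))$ is a minimum of functions with second derivative at most $L$, and $g(c)-x_k$ is a supergradient. Therefore

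$$G(c):=Lc-g(c)\ \text{ is nondecreasing},\qquad |g(c)-c|\le R.\tag{5}$$

The $k$th coordinates of the minimizers under $P$ are exactly the minimizers of $c\mapsto\int_0^c(g-h)$, where $h=x_k$.

For any $\tilde g$ with $|\tilde g(c)-c|\le R$, let $\underline T(\tilde g,h)$ and $\overline T(\tilde g,h)$ be the smallest and largest minimizers of $\int_0^c(\tilde g-h)$. Comparing the integrals between two minimizers shows that both are nonincreasing in $\tilde g$, and that $\overline T(\tilde g,h)\le\underline T(\tilde g,h')$ for $h<h'$. Bounds on $g$ thus give certified bounds on the minimizers.

**Recursion.** Two routines call each other. Their last argument is a positive integer, the *level* of accuracy.

> **Algorithm 1: Enclose One Coordinate of All Minimizers**
>
> SOLVE$(k,P,M)$: run the interval search below at level $M$, with $h=x_k$ and the oracle QUERY$(k,P,\cdot,\cdot)$.
>
> QUERY$(k,P,c,m)$:
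> 1. For each free $j\ne k$ with $d(j,k)<m$, call SOLVE$(j,\,P\cup\{s_k=c\},\,m-d(j,k))$. Let $\hat s_j$ and $w_j$ be the midpoint and width of its answer.
> 2. Give the pinned coordinates of $\hat s$, including $\hat s_k=c$, their values. Set the remaining ones to zero.
> 3. Compute $c+\partial_kU(\hat s)$ to accuracy $2^{-m}$. Return the interval with this center and radius $\sum_j\Gamma_{jk}w_j+C2^{-m}$.

For small $\kappa$, the coordinates at distance at least $m$ change $\partial_kU$ by at most $C2^{-m}$. So QUERY encloses $g(c)$ whenever its subcalls are correct.

**Scores.** The *work* $W$ of a call is the total number of calls it generates, itself included. Fix $q\ge1$, to be chosen later. A level-$m$ call that returns an interval of width $w$ has *score*

$$2^{m/2}w+2^{-qm}W.$$

**Probes and Attempts.** We now define the interval search at level $M$. A *cell* is a half-open dyadic interval with length between $2^{-M-1}$ and $1$.

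To *probe* a cell at level $m$, call the oracle at two independent uniform points of the cell on the grid $2^{-M-1}\mathbb Z$. Keep the answer with the smaller score, which we call the score of the probe. Run the two calls in parallel, and stop once a finished call has score at most $2^{-qm}$ times the work allowed to each. The total work is at most $4\cdot2^{qm}$ times the score of the probe.

Put $A=4000$ and $D=A+3$. An *attempt* on a cell $I$ of length $r$ probes the four cells $I-Dr$, $I-r$, $I+r$ and $I+Dr$, using fresh randomness. This gives points $c_1<\dots<c_4$ and intervals $[\underline G_a,\overline G_a]\ni G(c_a)$. Let $w$ be their total width. By (5), the attempt yields the *enclosure*

$$\underline G_2\le G\le\overline G_3\quad\text{on }I.$$

It *succeeds* if $(D+1)w\le\underline G_4-\overline G_1$.

**Schedule.** Cells of length $1$ have $m(I)=0$ and the enclosure $|g(c)-c|\le R$. The *predecessors* of a shorter cell $I$ are the cells of length $2|I|$ within distance $A|I|$ of it. They include its parent.

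Attempt $I$ at successive levels, starting one above the largest value of $m(\cdot)$ among its predecessors. Let $m(I)$ be the first successful level. Attempts above level $M$ are not executed and count as successes. Waiting for predecessors keeps the mesh graded, as in adaptive finite elements.

A cell is *live* if $m(I)\le M$, which forces $|I|\ge2^{-M}$. A *leaf* is a non-live cell with a live parent. The leaves partition $\mathbb R$.

Give each leaf one extra attempt at level $M$. Intersect its enclosure, successful or not, with the successful enclosures of its ancestors and with $|g(c)-c|\le R$. This defines functions $g^-\le g\le g^+$ that do not depend on $h$. Let $h^-\le h\le h^+$ be adjacent multiples of $2^{-M}$. The search returns

$$\big[\underline T(g^+,h^-),\ \overline T(g^-,h^+)\big]\cap[-2R,2R],\tag{6}$$

rounded outward to multiples of $2^{-M}$.

**Lazy Evaluation.** Only a few attempts are needed to find (6). We compute its two endpoints separately, storing the attempts that they share.

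Fix $\tilde g\in\{g^-,g^+\}$, and write $h$ for the corresponding rounded value. For each cell length $r$, define $\tilde g_r^-\le\tilde g\le\tilde g_r^+$ as follows. On live cells of length $r$, use the intersection of the enclosures obtained down to that length. Every other point lies in a leaf of length at least $r$, and there we use $\tilde g$ itself. Set

$$\mathcal B_r(h)=\big[\underline T(\tilde g_r^+,h),\ \overline T(\tilde g_r^-,h)\big].$$

These brackets are nested, and the last one has endpoints $\underline T(\tilde g,h)$ and $\overline T(\tilde g,h)$. All minimizers for $\tilde g_{r/2}^\pm$ lie in $\mathcal B_r(h)$. To obtain $\mathcal B_{r/2}(h)$, we therefore process only the children of live cells of length $r$ that meet $\mathcal B_r(h)$, and recursively their predecessors.

### 3.2 Results

**Lemma 4 (Interval Search).** *Let $g$ satisfy (5), let $|h|\le R$, and suppose each oracle call at $c$ encloses $g(c)$. Then the search encloses every minimizer of $\int_0^c(g-h)$.*

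*Suppose also that the oracle does not depend on $h$, and that $h$ has density at most $\rho$. Let $S_m(c)$ be the expected score of a level-$m$ oracle call at $c$. Then the expected score of the search is at most*

$$C+C\sum_{m=1}^M2^{-(M-m)/2}\langle S_m\rangle .$$

*Here $\langle\cdot\rangle$ is the average over grid points in a bounded interval. This interval and $C$ depend only on $L,R,\rho$.*

Appendix B contains the proof. The key fact is that a cell $I$ is processed with probability $O(|I|)$, whatever answers the oracle gives. Expensive calls therefore cannot attract the search.

## 4 Neural Approximation

**Theorem 5 (Polynomial-Size Neural Approximation).** *Under Assumptions 1 and 2, let $\kappa\le\kappa_0$. For every network, every such law of $x$, and every $\varepsilon\in(0,1/2)$, there is a feedforward ReLU network $(J_{\mathrm{NN}},u_{\mathrm{NN}})$ such that*

$$\mathbb E|J_{\mathrm{NN}}(x)-J^*(x)|\le\varepsilon N,\qquad \mathbb E\sup_{u^*}|u_{\mathrm{NN},i}(x)-u_i^*(0)|\le\varepsilon\quad\text{for all }i.$$

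*The supremum is over optimal controls from $x$. The ReLU network has at most $N\varepsilon^{-C}$ nonzero weights, each of magnitude at most $\varepsilon^{-C}$.*

Appendix E contains the proof. A polynomial-size ReLU network with weights at most $2^{\mathrm{poly}(N)}$ can be rounded and evaluated by a polynomial-size circuit. By Theorem 3, the mean in Theorem 5 therefore cannot be replaced by a maximum unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

## 5 Conclusion

The tie between left and right makes the value function of one pendulum nonsmooth, and it makes that of a pendulum network hard to approximate uniformly. For weak coupling, unconstrained controls and random initial states, the global optimum can still be computed, certified and represented by a neural network at polynomial cost. The saturated case remains open.

## Appendix A. Proof of Theorem 1

We first show that each subsystem of an optimal network stays near an optimal solution of the isolated problem. We then parametrize the nearby PMP solutions and use them to define $U$. All estimates are uniform over networks and over $x\in K^N$.

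### A.1 Processes and Costates

A *process* is a pair $\gamma=(y,v)$ with $\dot y=f(y)+B(y)v$ and finite cost $\mathcal C(\gamma)=\int_0^\infty(\ell(y)+|v|^2)$. We use the distance $\|y-y'\|_{H^1}+\|v-v'\|_{L^2}$.

Consider processes whose cost is bounded by a fixed constant. By Assumption 1, $y$ moves a bounded distance in unit time, so $\operatorname{dist}(y,\mathcal Z)$ is bounded. By periodicity, the data and their derivatives are bounded along $y$. Hence $|\dot y|\le C(\operatorname{dist}(y,\mathcal Z)+|v|)$, and

$$\operatorname{dist}(y(t),\mathcal Z)^2\le C\int_t^\infty(\ell+|v|^2).\tag{A1}$$

**Charts.** Fix $F$ with $Df(0)+B(0)F$ Hurwitz. The matrix $Df(y)+DB(y)v+B(y)F$ differs from this Hurwitz matrix by a term bounded in $L^2$. By Gronwall's inequality, its transition matrix $E(\tau,t)$ decays exponentially, with uniform constants.

Apply the implicit function theorem in $H^1$ to the feedback $v'=v+F(y'-y)+w$. It parametrizes the processes near $\gamma$ by $(y'(0),w)\in\mathbb R^n\times L^2$. These charts have a uniform radius, and in them $\mathcal C$ has uniformly bounded first and second derivatives. At the center its gradient is $(\pi_\gamma(0),\,2v+B^{\mathsf T}\pi_\gamma)$, where

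$$\pi_\gamma(t)=\int_t^\infty E(\tau,t)^{\mathsf T}\big(\nabla\ell(y)+2F^{\mathsf T}v\big)(\tau)\,d\tau.\tag{A2}$$

The function $\pi_\gamma$ tends to zero and depends continuously on $\gamma$ in the uniform norm. Varying $y'(0)$ also shows that $J_0$ is continuous and bounded on $K$.

**Compactness.** Suppose $y^k(0)\to y_0\in K$ and $\limsup\mathcal C(\gamma^k)\le J_0(y_0)$. Along a subsequence, the controls converge weakly and the states converge locally uniformly. The limit is optimal by lower semicontinuity.

No cost is lost in the limit. Thus the controls converge strongly on bounded intervals, and the tails of the costs are uniformly small. With (A1), this gives convergence in the distance of processes.

**The Network.** Put $v_i=u_i+\kappa\sum_ja_{ij}\phi(x_i,x_j)$ and $\gamma_i=(x_i,v_i)$. In these variables the dynamics decouple, and the cost is

$$\sum_i\mathcal C(\gamma_i)+\kappa\sum_i\mathcal R_i,\qquad |\mathcal R_i|\le C\sum_{d(i,j)\le1}\mathcal C(\gamma_j).$$

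Here $\mathcal R_i$ involves only $i$ and its neighbors, and the same bound holds for the integrands. For small $\kappa$, the running cost is therefore at least half the uncoupled one. It is also convex in $v$, so an optimum exists by the direct method.

Replacing $\gamma_i$ in an optimum by an optimal isolated process gives

$$\mathcal C(\gamma_i)\le J_0(x_i(0))+C\kappa\big(1+\max_j\mathcal C(\gamma_j)\big).$$

Taking the maximum over $i$ bounds all the costs. Hence

$$\mathcal C(\gamma_i)\le J_0(x_i(0))+C\kappa.\tag{A3}$$

Now vary $\gamma_i$ in its chart. The coupling adds a term that is $O(\kappa)$ in $L^2$ to the parenthesis in (A2). This produces a costate $p_i=\pi_{\gamma_i}+O(\kappa)$.

Stationarity gives $u_i=-\frac12B(x_i)^{\mathsf T}p_i$, so the terms containing $F$ cancel from the adjoint equation. Thus $z_i=(x_i,p_i)$ solves Hamilton's equations for

$$H=\sum_iH_0(z_i)+\kappa\sum_{i,j}a_{ij}H_1(z_i,z_j),$$

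$$H_0=\ell+p\cdot f-\tfrac14|B^{\mathsf T}p|^2,\qquad H_1=p_i\cdot B(x_i)\phi(x_i,x_j)+\psi(x_i,x_j).$$

Let $\Lambda$ be the set of pairs $(y,\pi_\gamma)$ for optimal isolated processes starting in $K$. It is compact in the uniform norm. By (A3) and the compactness argument,

$$\max_i\operatorname{dist}_\infty(z_i,\Lambda)\to0\quad\text{as }\kappa\to0,\tag{A4}$$

uniformly over all network optima.

By Assumption 1, the equilibria $\mathcal Z\times\{0\}$ of $H_0$ are hyperbolic, with $n$-dimensional stable spaces. The members of $\Lambda$ therefore converge at a uniform exponential rate. Both $H_1$ and its gradient vanish at pairs of equilibria. Fix $\beta>0$ smaller than this rate and the spectral gap, and put $\|\zeta\|_\beta=\sup_te^{\beta t}|\zeta(t)|$.

### A.2 A Well-Posed Boundary Condition

Let $C_0$ exceed by one the largest value of $\mathcal C$ and of $|p(0)|$ on $\Lambda$. Consider any exponentially convergent solution $z=(y,p)$ for $H_0$ whose cost and initial costate are bounded by $C_0$. Its costate is $\pi_\gamma$. For large $\lambda$,

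$$J_0(y')\le\mathcal C(z)+p(0)\cdot(y'-y(0))+\tfrac\lambda4|y'-y(0)|^2\qquad(y'\in K).\tag{A5}$$

For nearby $y'$ this follows from the chart, and otherwise from the boundedness of $J_0$.

Define $\sigma(z)=y(0)-p(0)/\lambda$. Adding (A5) for two members of $\Lambda$ gives, at time zero,

$$(p-p')\cdot(y-y')\le\tfrac\lambda2|y-y'|^2.$$

So $\sigma$ is injective on $\Lambda$, and it is a homeomorphism onto a compact set $\Sigma\subset\mathbb R^n$.

We also need the linearized statement. Let $Q$ be the Hessian of $\mathcal C$ in the chart at $\bar z\in\Lambda$. A decaying solution $(\delta y,\delta p)$ of the linearized Hamiltonian system defines a variation $\mathbf j$. Integration by parts gives $Q(\mathbf j,\mathbf e)=\delta p(0)\cdot\xi_0$ for every variation $\mathbf e$ with initial displacement $\xi_0$.

Choose $\mathbf e$ with $\xi_0=\delta y(0)$ and $w=0$. Then $\mathbf e-\mathbf j$ fixes the initial state, so optimality gives

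$$0\le Q(\mathbf e-\mathbf j,\mathbf e-\mathbf j)\le C|\delta y(0)|^2-\delta p(0)\cdot\delta y(0).$$

Fix $\lambda>C$ such that (A5) holds. Then $\sigma$ is injective on the $n$-dimensional space of decaying linearized solutions.

Let $X_0$ be the vector field of $H_0$. The linearized system has an exponential dichotomy on $[0,\infty)$, because its coefficients converge to a hyperbolic matrix (Coppel, 1978). Consequently,

$$\dot\zeta=DX_0(\bar z)\zeta+e,\qquad\sigma(\zeta)=\varsigma$$

has a unique bounded solution $\mathcal G_{\bar z}(\varsigma,e)$. The operator $\mathcal G_{\bar z}$ has an exponentially decaying kernel. It is bounded in both $\|\cdot\|_\infty$ and $\|\cdot\|_\beta$, uniformly on the compact set $\Lambda$.

Let $O$ be the open $\eta$-neighborhood of $\Sigma$. Given $s\in O^N$, choose references $\bar z_i\in\Lambda$ with $|s_i-\sigma(\bar z_i)|\le2\eta$. Write $\kappa Y_i$ for the coupling vector field. For $z=\bar z+\zeta$, Hamilton's equations with the conditions $\sigma(z_i)=s_i$ become

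$$\zeta_i=\mathcal G_{\bar z_i}\Big(s_i-\sigma(\bar z_i),\ X_0(\bar z_i+\zeta_i)-X_0(\bar z_i)-DX_0(\bar z_i)\zeta_i+\kappa Y_i(\bar z+\zeta)\Big).\tag{A6}$$

Choose a small radius $\varrho$, then $\eta$, then $\kappa$. In either norm, (A6) is a contraction with factor $1/2$ on $\{\max_i\|\zeta_i\|\le\varrho\}$. Its fixed point satisfies $\|\zeta_i\|_\beta\le C(\eta+\kappa)$.

Different allowed references are uniformly close when $\eta$ is small, because $\sigma^{-1}$ is uniformly continuous. The solution $z(s)$ is therefore independent of the references. It is smooth in $s$ and in the weights.

### A.3 Construction of $U$

Let $\chi:\mathbb R^n\to[0,1]$ be smooth, compactly supported in $O$, and equal to $1$ on the open $\eta/2$-neighborhood $O'$ of $\Sigma$. For arbitrary $s$, now let $z(s)$ denote the solution on the subnetwork $\{i:s_i\in O\}$ with weights $\tilde a_{ij}=a_{ij}\chi(s_i)\chi(s_j)$. Define

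$$V(s)=\operatorname{cost}(z(s))-\frac{|p(0)|^2}{2\lambda},\qquad \mathsf u_i(s)=-\tfrac12\chi(s_i)B(x_i)^{\mathsf T}p_i.$$

The cost equals $\int(H-p\cdot\dot x)dt$. Differentiating it and using $x(0)=s+p(0)/\lambda$ gives

$$dV=p(0)\cdot ds+\kappa\sum_{i,j}\Big(\int_0^\infty H_1(z_i,z_j)dt\Big)d\tilde a_{ij}.\tag{A7}$$

Let $z^0(s_i)$ and $V_0(s_i)$ be the corresponding objects for an isolated subsystem. Fix $J_+>\max_KJ_0$, and set

$$\tilde V_0=\chi V_0+(1-\chi)J_+,\qquad \lambda U(s)=\sum_i\tilde V_0(s_i)+\Big(V(s)-\sum_{i:\,s_i\in O}V_0(s_i)\Big).$$

A subsystem with $\chi(s_i)=0$ is decoupled and cancels from the parenthesis. Thus $U$ is smooth and bounded on all of $\mathbb R^{nN}$.

**Property 2.** Equation (A6) gives $\|z_i(s)-z^0(s_i)\|_\beta\le C\kappa$. By (A7),

$$\lambda\,\partial_iU=\nabla\tilde V_0(s_i)+O(\kappa).\tag{A8}$$

Differentiating (A6) gives

$$\|\partial_jz_i\|_\beta\le C\mathbf 1_{i=j}+C\kappa\mathbf 1_{d(i,j)\le1}+C\kappa\sum_{d(i,k)\le1}\|\partial_jz_k\|_\beta.$$

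Iteration yields $\|\partial_jz_i\|_\beta\le C(C\kappa)^{d(i,j)}$. Together with (A7), this proves the stated bounds.

**Property 1.** For $\varsigma\in O$, write $z^0(\varsigma)=(y,p)$. Then

$$\tfrac\lambda2|y'-\varsigma|^2+V_0(\varsigma)=\mathcal C(z^0)+p(0)\cdot(y'-y(0))+\tfrac\lambda2|y'-y(0)|^2.$$

By (A5), this is at least $J_0(y')$ for $y'\in K$, with equality exactly when $z^0$ is optimal from $y'$. Hence $\frac\lambda2|y'-\varsigma|^2+\tilde V_0(\varsigma)$ has minimum $J_0(y')$ in $\varsigma$, attained only in $\Sigma$.

Let $s$ minimize $\Phi_x$. By (A8), each $s_i$ is bounded and minimizes the preceding function, with $y'=x_i$, up to $O(\kappa)$. By compactness, $s_i\in O'$ for small $\kappa$.

On $(O')^N$ we have $\lambda U=V$ and $\lambda\nabla U=p(0)$. Stationarity of $\Phi_x$ therefore says that $z(s)$ starts at $x$. It follows that $\lambda\Phi_x(s)=\operatorname{cost}(z(s))\ge J^*(x)$.

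Conversely, let $z$ be a network optimum and put $s_i=\sigma(z_i)$. By (A4) and uniqueness in (A6), $s\in(O')^N$ and $z=z(s)$. Thus $\lambda\Phi_x(s)=J^*(x)$, and the optimal control is $(\mathsf u_i(s))_i$.

**Property 3.** Any $\sigma^\circ\notin O$ works, with $U^\circ=J_+/\lambda$.

Finitely many references suffice in (A6). Tabulate them, their kernels, the data with their derivatives, $\chi$, $\nabla\chi$ and $\nabla\tilde V_0$. Use mesh $\delta^{C}$ and time horizon $C\log(1/\delta)$. Membership in $O$ need only be decided approximately, since subsystems outside $\operatorname{supp}\chi$ contribute nothing to the coupling.

Perform $O(\log(1/\delta))$ iterations of (A6), starting from zero. The result at $i$ involves only $\Delta^{O(\log(1/\delta))}$ subsystems. The iterates are uniformly Lipschitz in time and decay exponentially. The kernels are Lipschitz off the diagonal and also decay exponentially.

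Truncation and Riemann sums therefore introduce an arbitrarily small power of $\delta$ as error, which the contraction does not amplify. Formula (A7) then gives $\partial_iU$. The total time is $\delta^{-C}$. ∎

## Appendix B. Proof of Lemma 4

Correctness follows from $g^-\le g\le g^+$ and monotonicity. We bound the sampled scores, then the width, and finally the work. For the analysis, all attempts are carried out in advance, independently of $h$. All sums run over cells in a fixed bounded interval.

Write $\mu[a,b]=G(b)-G(a)$ and $[s\pm t]=[s-t,s+t]$. Let $I^{(j)}$ be the closure of $I$, enlarged by $j|I|$ on each side. An attempt on $I$ has enclosure width at most $\mu(I^{(1)})+w$, and

$$\text{success}\ \Rightarrow\ w\le\frac{\mu(I^{(D)})}{D+1},\qquad \text{failure}\ \Rightarrow\ \mu(I^{(D-1)})\le(D+2)w.\tag{B1}$$

### B.1 Sampled Scores

Let $S(I,m)$ be the sum of the four probe scores in an attempt. Extend $S_m$ from the grid to a step function, cut off outside a sufficiently large bounded interval. Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator. The inequality $\min(a,b)\le\sqrt{ab}$, independence, and Jensen's inequality give

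$$\mathbb E S(I,m)\le C\Big(\operatorname{avg}_{I^{(D)}}\sqrt{S_m}\Big)^2\le C\inf_I\big(\mathcal M\sqrt{S_m}\big)^2.$$

The cells attempted at level $m$ are determined by lower levels. They are disjoint, because a cell starts only after its ancestors have succeeded. The $L^2$ maximal inequality gives

$$\mathbb E\sum_{I\text{ attempted at level }m}|I|\,S(I,m)\le C\langle S_m\rangle.\tag{B2}$$

The same bound holds, with $m=M$, for the extra attempts on the leaves.

### B.2 Width

The convex functions $\Pi^\pm(h)=\max_c\big(hc-\int_0^cg^\pm\big)$ have derivatives $\overline T(g^\pm,h)=\underline T(g^\pm,h)$ almost everywhere. Comparing their maximizers gives

$$(\Pi^--\Pi^+)(R)\le\int_0^{2R}(g^+-g^-),\qquad(\Pi^--\Pi^+)(-R)\ge-\int_{-2R}^0(g^+-g^-).$$

Rounding changes the integral of a monotone minimizer by $O(2^{-M})$. The width of the output, averaged over $h$, is therefore at most

$$C2^{-M}+\rho\int_{-2R}^{2R}(g^+-g^-)\le C2^{-M}+\rho\sum_{\text{leaves}}|I|\big(\mu(I^{(1)})+w_I\big),$$

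where $w_I$ belongs to the extra attempt. By (B2), the terms $w_I$ contribute at most $C2^{-M/2}\langle S_M\rangle$ in expectation.

For the other terms, start at a leaf $I$. While the current cell succeeded at its first attempt, move to a predecessor with the largest $m(\cdot)$. Each step doubles the length and lowers $m(\cdot)$ by one. We stop after $j$ steps at a cell $I_0$ with

$$m(I_0)\ge M+1-j,\qquad I^{(1)}\subset I_0^{(A+2)}=I_0^{(D-1)}.$$

If $|I_0|=1$, then $|I|=2^{-M-1}$. Such leaves contribute $O(2^{-M})$ in total.

Otherwise, $I_0$ failed at level $m=m(I_0)-1$, and $j\ge M-m$. For each $j$, the intervals $I^{(1)}$ overlap at most three times. By (B1), the leaves assigned to this failure contribute at most

$$\sum_{j\ge M-m}3\cdot2^{-j}|I_0|\,\mu(I_0^{(D-1)})\le C2^{m-M}2^{-m/2}|I_0|\,S(I_0,m).$$

Summing with (B2) and multiplying by $2^{M/2}$ gives the required bound on the width part of the score.

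### B.3 Regularity near a Minimizer

Fix $\tilde g\in\{g^-,g^+\}$. On a live cell of length $r\le1/2$, (B1) bounds the enclosure width at $c$ by

$$\mu[c\pm2r]+\frac{\mu[c\pm(D+1)r]}{D+1}.$$

Also, $\int_a^b\mu[c\pm t]\,dc\le2t\,\mu[a-t,b+t]$. So the integral of this width, over the part of $[a,b]$ covered by live cells of length $r$, is at most

$$6r\,\mu[a-(D+1)r,\ b+(D+1)r].\tag{B3}$$

**Claim 1.** *Let $s$ minimize $\int_0^c(\tilde g-h)$ for some $h\in\mathbb R$. Suppose a live cell of length $r$ lies within distance $t_0$ of $s$, where $t_0\ge Ar$. Then, for all $t\ge t_0$,*

$$\mu[s\pm t]\le Ct,\qquad\int_{s-t}^{s+t}|\tilde g-g|\le Ct^2.$$

*Proof.* For $t\ge1$, both bounds follow from (5) and $|\tilde g(c)-c|\le R$.

For $t_0\le t\le2$, choose a dyadic $r'\in[4t/A,8t/A)$. The ancestor of the live cell with length $r'/2$ is live. So are its predecessors, which cover $[s\pm t]$. By (B3),

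$$\int_{s-t}^{s+t}|\tilde g-g|\le\frac{48t}{A}\,\mu[s\pm10t].\tag{B4}$$

Minimality gives $\int_0^t(\tilde g(s+\tau)-\tilde g(s-\tau))d\tau\ge0$. Since $g(s+\tau)-g(s-\tau)=2L\tau-\mu[s\pm\tau]$, we get

$$\frac t2\,\mu[s\pm t/2]\le Lt^2+\frac{48t}{A}\,\mu[s\pm10t].$$

The number $\bar\mu=\sup_{t\ge t_0/2}\mu[s\pm t]/t$ is finite, and we have shown that

$$\bar\mu\le\max\{C,\ 4L+1920\,\bar\mu/A\}.$$

Since $A=4000$, it follows that $\bar\mu\le C$. Inequality (B4) gives the second bound. ∎

### B.4 Work

**Claim 2.** *For a live cell $I$ of length $r$, the set of $h$ with $\operatorname{dist}(I,\mathcal B_r(h))\le Dr$ has diameter at most $Cr$.*

*Proof.* For $r=1$, use $\mathcal B_1(h)=[h-R,h+R]$. Now let $r\le1/2$, and let $T(h)$ be any minimizer for $\tilde g$. We first show that, for a constant $C_1$,

$$\mathcal B_r(h)\subset[T(h-C_1r)-r,\ T(h+C_1r)+r].\tag{B5}$$

Let $c$ be the right endpoint of $\mathcal B_r(h)$, let $s=T(h+C_1r)$, and suppose $c>s+r$. Their minimizing properties give

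$$\int_s^c(\tilde g_r^--h)\le0\le\int_s^c(\tilde g-h-C_1r).$$

Hence $C_1r(c-s)\le\int_s^c(\tilde g-\tilde g_r^-)$. The last integrand vanishes outside live cells of length $r$, so one such cell meets $[s,c]$. Claim 1 and (B3) bound the integral by $Cr(c-s)$, with $C$ independent of $C_1$. This is a contradiction for $C_1>C$. The left endpoint is symmetric, which proves (B5).

Next, suppose $s=T(h')$ is within $(D+1)r$ of $I$, and put $t=(D+2)r$. Minimality places $h'$ between the averages of $\tilde g$ over $[s-t,s]$ and $[s,s+t]$. By Claim 1, both averages are within $Cr$ of $g(c_I)$, where $c_I$ is the midpoint of $I$. Therefore

$$|h'-g(c_I)|\le Cr.\tag{B6}$$

Finally, let $h_1,h_2$ belong to the set in the claim, with $h_2-h_1>2C_1r$. By (B5) and monotonicity,

$$\inf I-(D+1)r\le T(h_1+C_1r)\le T(h_2-C_1r)\le\sup I+(D+1)r.$$

Applying (B6) to both points gives $h_2-h_1\le Cr$. ∎

A cell $I$ causes oracle calls only if its parent is live. Summing the distances along a chain of predecessors, and using that the brackets are nested, shows that $I$ is processed only if it lies within $D|I|$ of $\mathcal B_{2|I|}$.

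Apply Claim 2 to its parent, once for each endpoint of (6). Conditional on all attempts, $I$ is processed with probability at most $C|I|$. Rounding $h$ does not affect this bound, because $2^{-M}\le2|I|$.

An attempt takes work at most $4\cdot2^{qm}S(I,m)$. By (B2),

$$2^{-qM}\,\mathbb EW\le1+C\sum_{m=1}^M2^{-q(M-m)}\langle S_m\rangle.$$

Since $q\ge1$, this and Section B.2 prove the lemma. ∎

## Appendix C. Proof of Theorem 2

We bound the score of the recursion and then assemble the certificates.

**The Recursion.** The level drops whenever the recursion moves to another subsystem, and each subsystem has only $n$ coordinates to pin. The recursion therefore terminates. By induction and Lemma 4, every returned interval is valid.

Fix a maximal level. Let $\mathsf S_t$ be the supremum of the expected score of SOLVE$(k,P,\cdot)$ over all levels up to that maximum, and over all $k$ and deterministic $P$ such that the subsystem of $k$ has $t$ free coordinates. These numbers are finite. Put $\mathsf S_0=0$ and $\mathsf S=\max_t\mathsf S_t$.

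A subcall at distance $d=d(j,k)$ contributes at most $2\cdot2^{d/2}\Gamma_{jk}+2^{-qd}$ times its own score to the score of QUERY. For each fixed $c$, the expected score of QUERY is thus at most

$$C+C\mathsf S_{t-1}+\eta_0\mathsf S,\qquad \eta_0=\sum_{d\ge1}n\Delta^d\big(C2^{d/2}(C\kappa)^d+2^{-qd}\big).$$

Condition on all coordinates of $x$ except $x_k$. The oracle does not use $x_k$, and Assumption 2 bounds its conditional density. Apply Lemma 4 and then average over the other coordinates:

$$\mathsf S_t\le C(1+\mathsf S_{t-1}+\eta_0\mathsf S).$$

Iterating over $t\le n$ gives $\mathsf S\le C'(1+\eta_0\mathsf S)$. The constant $C'$ is independent of $q$, of small $\kappa$, and of the maximal level. Choose $q$ large and $\kappa_0$ small so that $C'\eta_0\le1/2$. Then $\mathsf S\le2C'$.

**Running Time.** Run SOLVE$(k,\emptyset,M)$ for every $k$. Its expected width is at most $C2^{-M/2}$, and its expected work is at most $C2^{qM}$. Abort it after work $2^{(q+1)M}$, and in that case return $[-2R,2R]$. By Markov's inequality, the resulting widths satisfy

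$$\mathbb Ew_k\le C2^{-M/2}.\tag{C1}$$

Apart from its subcalls, a call takes time $2^{O(M)}$. It either evaluates $\partial_kU$ by Theorem 1, or minimizes piecewise quadratic functions with $O(2^M)$ pieces. The total time is $N2^{O(M)}$.

**Certificates.** Let $\hat s$ be the vector of midpoints, and let $s^*$ be any minimizer. Theorem 1 bounds the row sums of $D^2\Phi_x$, and $\nabla\Phi_x(s^*)=0$. Thus

$$\lambda\Phi_x(\hat s)-C\sum_kw_k^2\le J^*(x)\le\lambda\Phi_x(\hat s).\tag{C2}$$

With $s^\circ=(\sigma^\circ,\dots,\sigma^\circ)$, we have

$$\Phi_x(\hat s)=\sum_i\Big[\tfrac12|\hat s_i-x_i|^2+U^\circ+\int_0^1\partial_iU\big(s^\circ+t(\hat s-s^\circ)\big)\cdot(\hat s_i-\sigma^\circ)\,dt\Big].\tag{C3}$$

Each summand is bounded and has a uniformly Lipschitz integrand. It can be computed within $2^{-M}$ in time $2^{O(M)}$. Widening (C2) by these errors defines $\underline J$ and $\overline J$.

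Let $\hat u_i$ approximate $\mathsf u_i(\hat s)$ within $2^{-M}$. By Theorem 1, a valid error bound is

$$e_i=\sum_{k:\,d(i,k)<M}C(C\kappa)^{d(i,k)}w_k+C2^{-M}.$$

Since $w_k\le4R$, inequality (C1) gives the stated expectations for $M=2\log_2(1/\varepsilon)+O(1)$. ∎

## Appendix D. Proof of Theorem 3

We select two optimal swing-ups, expand the value to first order in $\kappa$, and encode a satisfiability problem in the resulting energy.

**Two Swing-ups.** Let $\Lambda_{\mathrm B}$ be the compact set of optimal isolated processes from $x_{\mathrm B}$. Each is determined by its initial costate $p(\gamma)$.

Since $H_0$ vanishes along these solutions and $f(x_{\mathrm B})=0$, the second component of $p(\gamma)$ is $\pm p_*$, where $p_*=4\sqrt{q_1}/b_0$. Both signs occur by mirror symmetry, as in Theorem 1 of Han and Yang (2024).

For each sign, let $\gamma^\pm$ have the smallest first costate component. Choose $\xi=(1,\xi_2)$ with $\xi\cdot p(\gamma^+)=\xi\cdot p(\gamma^-)$. Then $\gamma^+$ and $\gamma^-$ are the only minimizers of $\xi\cdot p$ on $\Lambda_{\mathrm B}$.

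Define $\Psi(\gamma,\gamma')=\int_0^\infty(1-\cos(\theta-\theta'))dt$. The number $\Theta=\Psi(\gamma^+,\gamma^-)$ is positive, because the two initial accelerations differ.

**First-Order Expansion.** For $x_i=x_{\mathrm B}+\kappa y_i$, uniformly over networks and bounded $y_i$,

$$J^*(x)=NJ_0(x_{\mathrm B})+\kappa\min_{\gamma\in\Lambda_{\mathrm B}^N}\Big[\sum_ip(\gamma_i)\cdot y_i+\sum_{i,j}a_{ij}\Psi(\gamma_i,\gamma_j)\Big]+N\,o(\kappa).\tag{D1}$$

For the upper bound, move each $\gamma_i$ in its chart so that it starts at $x_i$.

For the lower bound, take a network optimum $(\gamma_i')$. By (A3) and compactness, each $\gamma_i'$ is within $o(1)$ of some $\gamma_i\in\Lambda_{\mathrm B}$. Moving $\gamma_i'$ back to $x_{\mathrm B}$ in its own chart gives

$$J_0(x_{\mathrm B})\le\mathcal C(\gamma_i')-\kappa\,\pi_{\gamma_i'}(0)\cdot y_i+O(\kappa^2).$$

Continuity of $\pi_\gamma$ and $\Psi$ proves (D1).

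Now take

$$y_i=\alpha\xi+\big(0,\ \Theta\nu_i/(2p_*)\big),$$

with $\nu_i$ in a fixed bounded set and $\alpha$ large. In the minimum in (D1), replace each $\gamma_i$ in turn by the nearer of $\gamma^\pm$. If its distance is at least $\delta$, the gain in the $\alpha$ term exceeds the bounded loss in the other terms, once $\alpha$ is large. Otherwise the loss tends to zero with $\delta$. Restricting the minimum to $\{\gamma^-,\gamma^+\}^N$ therefore changes it by an arbitrarily small multiple of $N$.

Encode these two choices by $\tau_i\in\{0,1\}$. The bracket in (D1) becomes $N\alpha\,\xi\cdot p(\gamma^+)+\Theta\,\mathcal E(\tau)$, where

$$\mathcal E(\tau)=\sum_i\nu_i(\tau_i-\tfrac12)+\sum_{i,j}a_{ij}(\tau_i-\tau_j)^2.\tag{D2}$$

Up to a constant, every quadratic polynomial on $\{0,1\}^N$ has this form. Its quadratic terms determine the network. Its linear terms can then be set through the initial state.

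**Encoding a Formula.** The *factor graph* of a 3CNF formula records which variables occur in which clauses, but not their signs. We use Theorems 3 and 5 of Feige and Jozeph (2012), in the following form. There are $\delta_0>0$ and a polynomial-time constructible family of factor graphs such that, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, polynomial-size circuits cannot distinguish satisfiable formulas on these graphs from formulas in which every assignment violates at least a fraction $\delta_0$ of the clauses.

Given such a graph, build a quadratic penalty as follows.

- Use one bit for each occurrence of a variable. Following Papadimitriou and Yannakakis (1991), connect the occurrences of each variable by a bounded-degree graph with edge expansion at least $1$. Add $(\tau-\tau')^2$ for each edge.
- Use one sign bit for each occurrence. Add a linear penalty of $1$ if it differs from the sign in the formula.
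- Evaluate each clause by a fixed NAND circuit, with one bit per gate. For a gate with inputs $\tau,\tau'$ and output $1-t$, add $\tau\tau'-2\tau t-2\tau't+3t$. This vanishes when the gate is correct and is at least $1$ otherwise. Add a linear penalty of $1$ if the clause outputs false.

A satisfiable formula has minimum penalty zero. Conversely, assign each variable the majority value of its occurrences. The number of dissenting occurrences is at most the penalty on the expander edges. Every violated clause has either a dissenting occurrence or a positive penalty of its own.

The number $N$ of bits is linear in the number of clauses. After scaling so that $|a_{ij}|\le1$, the minimum penalty is therefore either $0$ or at least $c_0N$, for an absolute $c_0>0$. The degree and the coefficients are bounded, and only the linear and constant terms depend on the signs.

**Conclusion.** Choose $\alpha$ large and then $\kappa_1$ small. By (D1) and (D2), up to a known offset, $J^*(x)$ is within $\kappa\Theta c_0N/10$ of $\kappa\Theta$ times the minimum penalty.

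This remains true, with a slightly larger error, if each scalar coordinate of $x$ is moved by at most $c\kappa$, for small $c$. In particular, we may use finitely many rational values for the coordinates. If also $c\le\Theta c_0/10$, an approximation within $c\kappa N$ distinguishes the two kinds of formulas. This proves the first assertion.

For the second, add independent uniform noise on $[-c\kappa,c\kappa]$ to each coordinate. Assumption 2 then holds for $\rho\ge1/(c\kappa)$. Run the algorithm with $\varepsilon=c\kappa/10$. By Markov's inequality, it distinguishes the two kinds of formulas with probability at least $9/10$. Amplifying and fixing the random bits gives polynomial-size circuits. ∎

## Appendix E. Proof of Theorem 5

We convert the algorithm of Appendix C into small local circuits and then into ReLU units.

For each $k$, fix the random bits of SOLVE$(k,\emptyset,M)$ so that (C1) holds with the expectation taken over $x$ alone. Each summand of (C3), and each $\hat u_i(0)$, is now computed by a deterministic program in time $\varepsilon^{-C}$. Hardwire the table and the relevant part of the graph. The program becomes a Boolean circuit of size $\varepsilon^{-C}$ whose inputs are comparisons $\mathbf 1[x_k\ge t]$ with dyadic thresholds $t$.

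On Boolean inputs, NOT is $1-a$ and AND is $\operatorname{ReLU}(a+b-1)$. Replace each comparison by a ReLU ramp of width $\varepsilon^{C'}$. By Assumption 2 and a union bound, for large $C'$, all inputs of a given local circuit are correct with probability at least $1-\varepsilon$.

Decode each circuit's output by an affine map, and clip it to its a priori bounded range. Incorrect inputs then contribute at most $C\varepsilon$ to its expected error. Summing the $N$ value circuits, multiplying by $\lambda$, and rescaling $\varepsilon$ by a constant proves the theorem. ∎
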